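# BERNSTEIN ESTIMATOR FOR CONDITIONAL COPULAS: WEAK CONVERGENCE AND CONVERSE RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Veraverbeke (2024) proved pointwise asymptotic normality of the Bernstein estimator of a conditional copula with bounded third order derivatives, and asked whether conditions like those of Segers (2012) suffice. We answer this question. At an interior point it is enough that the copula is twice differentiable there, jointly with the covariate, and that the margins are continuously differentiable in the covariate. Segers' first order condition alone is not enough. We then study the estimator as a process on the closed unit square. We characterize the conditional copulas for which this process is bounded in probability, and those for which it converges weakly, when this is required locally uniformly in the covariate, for all regular margins and designs, and for all bandwidths and orders of the original theorem. For margins with regular tails and a smoothly varying copula parameter, weak convergence holds in this whole range for normal copulas. For Clayton, Gumbel and Student copulas it holds in this range if and only if the order grows faster than $\sqrt{nh_n}$.

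**Keywords**

Bernstein estimation, Conditional copula, Necessary and sufficient conditions, Tail dependence, Weak convergence.

## 1 Introduction

Let $(Y_{1i},Y_{2i},X_i)$, $i=1,\dots,n$, be independent copies of $(Y_1,Y_2,X)$, where $X$ is a real covariate. Given $X=x$, the pair $(Y_1,Y_2)$ has distribution function $H_x$ with continuous margins $F_{1x}$ and $F_{2x}$. The conditional copula is the unique copula $C_x$ with $H_x(y_1,y_2)=C_x(F_{1x}(y_1),F_{2x}(y_2))$; see Patton (2006) and Nelsen (2006).

For a kernel $K$ and a bandwidth $h=h_n$, put

$$w_{ni}(x)=\frac{K((X_i-x)/h)}{\sum_{l=1}^nK((X_l-x)/h)},\qquad H_{xh}(y_1,y_2)=\sum_{i=1}^nw_{ni}(x)I(Y_{1i}\le y_1,Y_{2i}\le y_2).$$

If $F_{1xh}$ and $F_{2xh}$ are the margins of $H_{xh}$, the estimator of Gijbels et al (2011) at $u=(u_1,u_2)$ is $C_{xh}(u)=H_{xh}(F_{1xh}^{-1}(u_1),F_{2xh}^{-1}(u_2))$. (When the denominator of the weights is zero, take any fixed copula.) Its Bernstein version of order $m$ is

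$$C_{xm}(u)=\sum_{k=0}^m\sum_{l=0}^mC_{xh}\Big(\frac km,\frac lm\Big)P_{m,k}(u_1)P_{m,l}(u_2),\qquad P_{m,k}(t)=\binom mkt^k(1-t)^{m-k}.$$

Without a covariate, this type of smoothing goes back to Sancetta and Satchell (2004) and Janssen et al (2012). Veraverbeke (2024) showed that $\sqrt{nh}\,(C_{xm}(u)-C_x(u))$ is asymptotically normal when

$$\sqrt{nh}/m\to c\in[0,\infty),\qquad \sqrt{nh^5}\to\tilde c\in[0,\infty).\tag{1}$$

He assumed bounded third order derivatives of the copula on the closed square, and two derivatives of the margins in the covariate. The first assumption excludes the normal, Student, Clayton and Gumbel families. His Remark 1 asks whether it can be replaced by conditions as in Segers (2012).

Two earlier results are close to this question. Veraverbeke et al (2011) proved weak convergence of the unsmoothed estimator $C_{xh}$ when $H_z$ is twice differentiable in $z$. Segers et al (2017) treated the Bernstein process without a covariate. Under Segers' first order condition they obtained a uniform bias of order $o(m^{-1/2})$, and under a local Lipschitz condition on the derivatives a pointwise bias of order $m^{-1}$. Under Segers' second order condition, Lemma 3.1 of Kojadinovic (2022) gives a uniform bias of order $m^{-2/3}$. These uniform bounds do not cover the range (1).

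In this note we answer the question, extend the theorem to weak convergence on $[0,1]^2$, and prove converses.

## 2 Overview

Section 3 gives an asymptotic representation which needs no differentiability of the margins, and states a lemma on the bias. Section 4 contains asymptotic normality (Theorem 2) and weak convergence (Theorem 3). Section 5 shows in which sense the conditions for the uniform results are necessary (Theorem 4). The lemma is proved in Section 6.

We let the covariate value move with $n$, and study

$$\mathbb C_n=\sqrt N\,(C_{x_nm}-C_{x_n}),\qquad N=nh.$$

The following is assumed throughout.

- $J$ is a bounded open interval, $x_n\to x\in J$, $h\to0$, $N\to\infty$ and $m\to\infty$.
- $K$ is a bounded probability density with support in $[-L,L]$ and $\int tK(t)dt=0$. We put $\mu_2=\int t^2K(t)dt$.
- The design density $f_X$ is positive and differentiable on $J$, and $f_X'$ is continuous at $x$.
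- $C_z(u)$, $F_{1z}(y)$ and $F_{2z}(y)$ are continuous in $z\in J$.

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the maximum norm of a vector, and $A$ for a constant that may change from line to line. Weak convergence in $C([0,1]^2)$ is denoted by $\Rightarrow$.

We regard $C$ as a function of $(z,u_1,u_2)$, with derivatives $\partial_0C=\dot C$ in $z$ and $\partial_jC=C^{(j)}$ in $u_j$. We set $C^{(j)}=0$ where $u_j\in\{0,1\}$. Put

$$V_0=J\times[0,1]^2,\qquad V_j=\{(z,u)\in V_0:0<u_j<1\},\qquad\Omega=V_1\cap V_2.$$

With $s(t)=\sqrt{t(1-t)}$, $s_0=1$ and $s_j=s(u_j)$, define on $\Omega$

$$D_{jk}=s_js_k\,\partial_j\partial_kC,\qquad j,k\in\{0,1,2\}.$$

These derivatives are taken in the sense of distributions, so they are always defined. Below, $J_0$ stands for an arbitrary compact subinterval of $J$.

**Conditions**

**(C1)** $C^{(j)}$ exists and is continuous on $V_j$, $j=1,2$.

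**(C2)** Each $D_{jk}$ is a function, essentially bounded on every $J_0\times(0,1)^2$.

**(C3)** (C2) holds, $C$ is twice continuously differentiable on $\Omega$, and each $\partial_j\partial_kC$ extends continuously to $V_j\cap V_k$.

**(C4)** $C$ is twice continuously differentiable on $\Omega$, and each $D_{jk}$ extends continuously to $V_0$ with the value $0$ outside $\Omega$.

**(Y1)** $\dot F_{jz}(y)=\partial F_{jz}(y)/\partial z$ exists and is continuous on $J\times\mathbb R$, $j=1,2$.

**(Y2)** $\sqrt{F_{jz}(y)}$ and $\sqrt{1-F_{jz}(y)}$ are Lipschitz in $z$ on every $J_0$, uniformly in $y$, $j=1,2$.

**(Y3)** (Y1) and (Y2) hold, and $\dot F_{jz}(y)=o(s(F_{jz}(y)))$ as $s(F_{jz}(y))\to0$, uniformly for $z$ in every $J_0$.

**Remark 1**

Suppose that $C_z$ does not depend on $z$. Then (C1) is Condition 2.1 of Segers (2012), (C2) is a weak form of the growth bounds (9) of Omelka et al (2009), and (C3) follows from Condition 4.1 of Segers (2012).

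Clearly (C4) implies (C3), and (C3) implies (C2). Also (C2) implies (C1). Indeed, under (C2) the gradient of $C$ is locally Lipschitz on $\Omega$. For $z\in J_0$ and $u_1\in[\epsilon,1-\epsilon]$, the derivatives of $C^{(1)}$ in $z$ and $u_1$ are bounded, and its derivative in $u_2$ is at most $A/s(u_2)$ in absolute value. This bound is integrable, so $C^{(1)}$ is uniformly continuous there. By uniform convergence, its extension to $u_2\in\{0,1\}$ is the derivative on those edges. The same holds for $C^{(2)}$.

Condition (Y3) holds, for example, in location-scale models with normal, logistic or Student errors and continuously differentiable location and positive scale functions.

## 3 Asymptotic representation

We use auxiliary variables $Z,S_1,S_2$, independent of each other and of the sample. The variable $Z$ has density proportional to $K((z-x_n)/h)f_X(z)$, and $mS_j$ is binomial with parameters $m$ and $u_j$. We write $S=(S_1,S_2)$, and $\bar E$, $\bar P$ for integration over these variables only. The Bernstein operator is $B_mg(u)=\bar Eg(S)$. By Hoeffding's inequality,

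$$\bar P(|S-u|>\epsilon)\le4e^{-2m\epsilon^2}.\tag{2}$$

The mixture $\bar H=\bar EH_Z$ has continuous margins $\bar F_1,\bar F_2$ and a copula $\bar C$, all depending on $n$. We decompose

$$\mathbb C_n=\mathbb G_n+\beta_n,\qquad\mathbb G_n=\sqrt N(C_{x_nm}-B_m\bar C),\qquad\beta_n=\sqrt N(B_m\bar C-C_{x_n}).\tag{3}$$

The function $\beta_n$ is nonrandom and continuous, and it vanishes on the boundary of the square.

By Pólya's theorem, $\varepsilon_n=\sup_{|z-x_n|\le Lh}\|H_z-H_x\|\to0$. Since copulas are Lipschitz with constant 1 in each argument, $\|\bar C-C_x\|\le3\varepsilon_n$.

Put $\phi_j(z,t)=F_{jz}(\bar F_j^{-1}(t))$ for $0<t<1$, and $\phi_j(z,t)=t$ for $t\in\{0,1\}$. Then $\phi_j$ is nondecreasing in $t$, and

$$|\phi_j(z,t)-t|\le2\varepsilon_n\ \text{ for }|z-x_n|\le Lh,\qquad\bar E\phi_j(Z,t)=t,\tag{4}$$

$$\bar C(v)=\bar E\,C_Z(\phi_1(Z,v_1),\phi_2(Z,v_2)).\tag{5}$$

The exact identity in (4) removes the first order effect of the covariate on the margins. A cancellation of this kind is also central in Portier and Segers (2018).

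Let $U_{ji}=\bar F_j(Y_{ji})$, $w_{ni}=w_{ni}(x_n)$ and

$$\xi_{ni}(u)=I(U_{1i}\le u_1,U_{2i}\le u_2)-\bar C(u)-\sum_{j=1}^2C_x^{(j)}(u)\{I(U_{ji}\le u_j)-u_j\}.$$

Let $\mathbb A$ be a centered Gaussian process with continuous paths and covariance

$$\frac{\|K\|_2^2}{f_X(x)}\{C_x(u\wedge v)-C_x(u)C_x(v)\},$$

where $\|K\|_2^2=\int K^2(t)dt$. Put

$$\mathbb G(u)=\mathbb A(u)-C_x^{(1)}(u)\mathbb A(u_1,1)-C_x^{(2)}(u)\mathbb A(1,u_2).$$

**Theorem 1**

Define $R_n$ by $\mathbb G_n=\sqrt N\sum_{i=1}^nw_{ni}\xi_{ni}+R_n$.

(i) Without further conditions, $\|\mathbb G_n\|=O_P(1)$.

(ii) Under (C1), $\|R_n\|=o_P(1)$ and $\mathbb G_n\Rightarrow\mathbb G$.

(iii) If $C^{(1)}$ and $C^{(2)}$ exist near $(x,u)\in\Omega$ and are continuous at that point, then $R_n(u)=o_P(1)$ and $\mathbb G_n(u)\xrightarrow{d}\mathbb G(u)$.

**Proof**

*The weighted empirical process.* Let $\widehat G(v)=\sum_iw_{ni}I(U_{1i}\le v_1,U_{2i}\le v_2)$ and $\alpha_n=\sqrt N(\widehat G-\bar C)$. Write $\widehat G_j$ and $\alpha_{nj}$ for their margins. Put $k_n(z)=h^{-1/2}K((z-x_n)/h)$ and

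$$g_{n,v}(y_1,y_2,z)=k_n(z)\{I(\bar F_1(y_1)\le v_1,\bar F_2(y_2)\le v_2)-\bar C(v)\}.$$

Then $Eg_{n,v}=0$ and $\alpha_n(v)=\widehat f^{\,-1}n^{-1/2}\sum_ig_{n,v}(Y_{1i},Y_{2i},X_i)$. Here $\widehat f=N^{-1}\sum_iK((X_i-x_n)/h)$ tends to $f_X(x)$ in probability. The classes $\{g_{n,v}:v\in[0,1]^2\}$ are pointwise measurable and have four further properties.

- The envelope $k_n$ satisfies $Ek_n^2(X)=O(1)$ and $\|k_n\|=o(\sqrt n)$.
- Their uniform $L_2$ covering numbers, relative to the envelope, are bounded by a fixed polynomial, since lower orthants form a VC class.
- $E(g_{n,v}-g_{n,v'})^2\le A|v-v'|$, since $K^2\le\|K\|K$ and $\bar C$ has uniform margins.
- $Eg_{n,v}g_{n,v'}\to f_X(x)\|K\|_2^2\{C_x(v\wedge v')-C_x(v)C_x(v')\}$, since $\varepsilon_n\to0$.

By Theorem 2.11.22 of van der Vaart and Wellner (1996), an empirical process indexed by classes with these properties is asymptotically uniformly equicontinuous and converges weakly to a Gaussian process. Hence $\alpha_n$ converges weakly to $\mathbb A$ in $\ell^\infty([0,1]^2)$.

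*The quantiles.* Almost surely, for each $j$, the $U_{ji}$ with positive weight are distinct, lie in $(0,1)$, and are ordered as the $Y_{ji}$. So $C_{x_nh}(v)=\widehat G(\widehat Q(v))$, where $\widehat Q(v)=(\widehat Q_1(v_1),\widehat Q_2(v_2))$ and $\widehat Q_j$ is the quantile function of $\widehat G_j$, with $\widehat Q_j(0)=0$. We have

$$0\le\widehat G_j(\widehat Q_j(t))-t\le\max_iw_{ni}=O_P(N^{-1}).\tag{6}$$

Thus $\Delta_j(t)=\sqrt N(\widehat Q_j(t)-t)$ equals $-\alpha_{nj}(\widehat Q_j(t))+o_P(1)$, uniformly in $t$. This gives first $\|\Delta_j\|=O_P(1)$ and then, by equicontinuity, $\|\Delta_j+\alpha_{nj}\|=o_P(1)$. Now

$$\mathbb G_n(u)=\bar E\alpha_n(\widehat Q(S))+\sqrt N\,\bar E\{\bar C(\widehat Q(S))-\bar C(S)\}.\tag{7}$$

So $\|\mathbb G_n\|\le\|\alpha_n\|+\|\Delta_1\|+\|\Delta_2\|$, which proves (i). As in Proposition 3.1 of Segers et al (2017), equicontinuity and (2) give

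$$\sup_u\bar E|\alpha_n(\widehat Q(S))-\alpha_n(u)|=o_P(1),\qquad\sup_u\bar E|\Delta_j(S_j)+\alpha_{nj}(u_j)|=o_P(1).\tag{8}$$

*Linearization.* Fix $\eta>0$. Let $\omega_j(u,\eta)\le1$ be the supremum of $|C_z^{(j)}(v)-C_x^{(j)}(u)|$ over the points $(z,v)\in V_j$ within distance $\eta$ of $(x,u)$ at which the derivative exists. Changing one argument at a time in (5) gives

$$\bar C(v')-\bar C(v)=\sum_{j=1}^2\bar E\big[\kappa_j(Z)\{\phi_j(Z,v_j')-\phi_j(Z,v_j)\}\big],$$

where $\kappa_j(Z)\in[0,1]$ is an average of $C_Z^{(j)}$ over a segment. The difference in braces has the same sign for all $Z$, and its mean is $v_j'-v_j$ by (4).

Take $v'=\widehat Q(v)$. With probability tending to one, for all $u,v$ with $|v-u|\le\eta/2$, the segments lie within distance $\eta$ of $(x,u)$. In that case

$$\Big|\sqrt N\{\bar C(\widehat Q(v))-\bar C(v)\}-\sum_jC_x^{(j)}(u)\Delta_j(v_j)\Big|\le\sum_j\omega_j(u,\eta)|\Delta_j(v_j)|.$$

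For all other $v$, the left side is at most $\|\Delta_1\|+\|\Delta_2\|$. Putting $v=S$ and using (2), (7) and (8), we obtain, uniformly in $u$,

$$|R_n(u)|\le\sum_j\omega_j(u,\eta)|\alpha_{nj}(u_j)|+o_P(1).$$

Letting $\eta\to0$ proves (iii).

For (ii) we treat the boundary as in Segers (2012). Under (C1), $\omega_j(u,\eta)\to0$ as $\eta\to0$, uniformly over $u$ with $u_j\in[\epsilon,1-\epsilon]$. The supremum of $|\alpha_{nj}(u_j)|$ over the remaining $u_j$ tends to zero in probability as $n\to\infty$ and then $\epsilon\to0$, because $\alpha_{nj}(0)=\alpha_{nj}(1)=0$. Hence $\|R_n\|=o_P(1)$. The main term is a fixed bounded linear transform of $\alpha_n$, and $\mathbb G_n$ has continuous paths, so $\mathbb G_n\Rightarrow\mathbb G$. ∎

It remains to describe the bias. For $u\in(0,1)^2$, put $a_0=1$ and $a_j=\dot F_{jx}(F_{jx}^{-1}(u_j))$, and define

$$b_x(u)=\frac12\sum_{j=1}^2u_j(1-u_j)\,\partial_j^2C_x(u),$$

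$$\tilde b_x(u)=\mu_2\Big\{\dot C_x(u)\frac{f_X'(x)}{f_X(x)}+\frac12\sum_{j,k=0}^2a_ja_k\,\partial_j\partial_kC_x(u)\Big\}.$$

On the boundary of the square, put $b_x=\tilde b_x=0$.

**Lemma**

(i) Under (C2) and (Y2), $\|B_m\bar C-C_{x_n}\|=O(h^2+m^{-1})$.

(ii) Assume (1) and (Y1), and let $u_n\to u\in(0,1)^2$. Suppose either that $C$ is twice continuously differentiable near $(x,u)$, or that $C$ is twice differentiable at $(x,u)$ and $(x_n,u_n)=(x,u)$ for all $n$. Then $\beta_n(u_n)\to cb_x(u)+\tilde c\,\tilde b_x(u)$.

(iii) Assume (1) and one of the following:

- (a) (C4), (Y1) and (Y2);
- (b) (C3), (Y3) and $c=0$.

If $u_n$ tends to a boundary point $u$ of the square, then $\beta_n(u_n)\to0$.

## 4 Asymptotic normality and weak convergence

**Theorem 2**

Assume (1) and (Y1). Let $u\in(0,1)^2$, and suppose that $(z,v)\mapsto C_z(v)$ is twice differentiable at the point $(x,u)$. Then

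$$\sqrt{nh}\,(C_{xm}(u)-C_x(u))\xrightarrow{d}\mathcal N\Big(cb_x(u)+\tilde c\,\tilde b_x(u);\ \frac{\sigma_x^2(u)}{f_X(x)}\|K\|_2^2\Big),$$

where, for $(U_1,U_2)$ with distribution $C_x$,

$$\sigma_x^2(u)=\operatorname{Var}\Big\{I(U_1\le u_1,U_2\le u_2)-\sum_{j=1}^2C_x^{(j)}(u)I(U_j\le u_j)\Big\}.$$

**Proof**

The gradient of $C$ exists near $(x,u)$ and is continuous at that point. Take $x_n=x$ in (3), and apply Theorem 1(iii) and part (ii) of the Lemma. ∎

**Remark 2**

On the boundary of the square, $|C_{xm}-C_x|=O_P(N^{-1})$ by (6). In the interior, the copula conditions (C) and (R) of Veraverbeke (2024) imply twice continuous differentiability. (For the mixed derivatives, apply Landau's inequality in $z$ to central difference quotients in $u_j$.) So Theorem 2 contains his theorem. It also dispenses with $\ddot F_{jx}$, with $f_X''$, with his Lipschitz condition (Z), and with smoothness of $K$.

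His bias term $\mu_2\{\ddot\alpha/2+\dot\alpha f_X'/f_X\}$ agrees with $\tilde b_x$ after one correction. In his definition (6) of $\alpha$, the copula $C_z$ has to be evaluated at the points $F_{jz}(F_{jx}^{-1}(u_j))$, and $\dot\alpha$, $\ddot\alpha$ have to be computed accordingly. The terms with $\ddot F_{jx}$ then cancel, as they do in the bias of $C_{xh}$ in Veraverbeke et al (2011).

**Remark 3**

Condition (C1) alone does not give Theorem 2. Let $1<q<2$ and $g(t)=2^{-q}-|t-\frac12|^q$. The copula

$$C_z(u)=u_1u_2+\tfrac14g(u_1)g(u_2)$$

is continuously differentiable on the closed square. Let $F_{1z}$ be logistic with location $z$, and let $F_{2z}$ be free of $z$. At $u=(\frac12,\frac12)$, formula (5) and $0\le g\le2^{-q}$ give

$$B_m\bar C(u)-C_x(u)\le-2^{-q-2}\,\bar E|\phi_1(Z,S_1)-\tfrac12|^q.$$

When $S_1\in[\frac14,\frac34]$, the slope of $\phi_1(z,S_1)$ in $z$ is bounded away from zero on $|z-x|\le Lh$. So the expectation is at least a positive multiple of $h^q$. If $\tilde c>0$, Theorem 1(i) shows that $\mathbb C_n(u)\to-\infty$ in probability, however fast $m$ grows.

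We now turn to the whole process. Recall that $C_x$ is tail dependent if $C_x(t,t)/t$ or $\{C_x(1-t,1-t)-1+2t\}/t$ has a positive limit as $t\downarrow0$.

**Theorem 3**

(i) Under (C2) and (Y2), $\|C_{x_nm}-C_{x_n}\|=O_P((nh)^{-1/2}+h^2+m^{-1})$.

(ii) Assume (1), and either (C4), (Y1), (Y2), or (C3), (Y3), $c=0$. Then

$$\mathbb C_n\Rightarrow\mathbb G+cb_x+\tilde c\,\tilde b_x.$$

(iii) Assume (1) with $c>0$, and let $x_n=x$. If $C_x$ is tail dependent, then $\mathbb C_n$ does not converge weakly, whatever the margins.

**Proof**

Part (i) follows from (3), Theorem 1(i) and part (i) of the Lemma.

In (ii), the Lemma gives $\beta_n(u_n)\to cb_x(u)+\tilde c\,\tilde b_x(u)$ whenever $u_n\to u$ in $[0,1]^2$. On a compact set this implies uniform convergence. Theorem 1(ii) completes the proof.

For (iii), suppose that $C_x(t,t)/t\to\tau>0$, and put $u_n=(\tau/(2m),\tau/(2m))$. By (6), $C_{xh}(v)\le\min(v_1,v_2)+O_P(N^{-1})$, uniformly in $v$. Since $\min(k,l)\le kl$ for nonnegative integers, we have at $u_n$

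$$m\,\bar E\min(S_1,S_2)\le\bar E(mS_1)\,\bar E(mS_2)=\tau^2/4.$$

On the other hand, $mC_x(u_n)\to\tau^2/2$. Hence $\mathbb C_n(u_n)\le-c\tau^2/4+o_P(1)$, whereas $\mathbb C_n(0,0)=0$. So the sequence is not tight.

For upper tail dependence, use the same argument at $(1,1)$, together with $\min(S_1,S_2)=S_1+S_2-1+\min(1-S_1,1-S_2)$. ∎

**Remark 4**

Consider the four families excluded in Veraverbeke (2024), with a parameter that is twice continuously differentiable in $z$. They are smooth in the interior, so under (Y1) Theorem 2 applies at every $u\in(0,1)^2$.

For Theorem 3 we need the behavior at the boundary. The bounds below follow by differentiation and are uniform for $z\in J_0$. Boundedness of $D_{11}$ and $D_{12}$ is also shown in Appendix D of Omelka et al (2009). By symmetry we may omit $D_{02}$ and $D_{22}$.

*Normal, $|\rho|<1$.* Let $t_j=\Phi^{-1}(u_j)$, and let $\varphi$ and $\varphi_\rho$ be the univariate and bivariate normal densities. We have $\partial C/\partial\rho=\varphi_\rho(t)$ and $s_j^2\le A\varphi(t_j)/(1+|t_j|)$. Thus $D_{00}$, $D_{01}$ and $D_{12}$ are bounded by a polynomial in $t$ times $\varphi_\rho(t)/\sqrt{\varphi(t_1)\varphi(t_2)}$, and this ratio decays exponentially in $|t|^2$. Further,

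$$|D_{11}|\le\frac{A}{1+|t_1|}\,\varphi\Big(\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}\Big).$$

So (C4) holds.

*Student, $|\rho|<1$, $\nu$ fixed.* Let $t_j$ be the Student quantile of $u_j$, and put $w=(t_2-\rho t_1)/\sqrt{\nu+t_1^2}$. Then

$$|D_{00}|\le A(1+|t|)^{-\nu},\qquad|D_{01}|+|D_{11}|\le A(1+|w|)^{-\nu-1},\qquad|D_{12}|\le A.$$

*Clayton, $\theta>0$.* Put $\chi=C/u_1$ and $\ell=-\log C$, so that $\chi(1+\ell)\le1-\log u_1$. The copula is smooth on $(0,1]^2$, and

$$|D_{00}|\le AC(1+\ell^2),\quad|D_{01}|\le As_1\chi(1+\ell),\quad|D_{11}|\le A\chi,\quad|D_{12}|\le A.$$

*Gumbel, $\theta>1$.* With the same $\chi$ and $\ell$, and with $\kappa=(\log u_2/\log C)^\theta$,

$$|D_{00}|\le AC(\ell+\ell^2)s(\kappa),\quad|D_{01}|\le As_1\chi(1+\ell)\sqrt\kappa,\quad|D_{11}|\le A\chi\kappa,\quad|D_{12}|\le A.$$

The last three families therefore satisfy (C3), and they are tail dependent. Under (1) and (Y3), with $x_n=x$, their process $\mathbb C_n$ converges weakly if and only if $m/\sqrt{nh}\to\infty$. For the normal family it converges for all $c$ and $\tilde c$.

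## 5 Necessity of the conditions

We say that a model $(C_z,F_{1z},F_{2z})_{z\in J}$ has property (P1) if $\|\mathbb C_n\|=O_P(1)$ for every $x\in J$, every sequence $x_n\to x$, every design as in Section 2, and all $h,m$ satisfying (1). It has property (P2) if $\mathbb C_n$ converges weakly, to some limit, in all these cases. The kernel is fixed.

**Theorem 4**

(i) A family $(C_z)$ gives (P1) for all margins satisfying (Y2) if and only if (C2) holds.

(ii) A family $(C_z)$ gives (P2) for all margins satisfying (Y1) and (Y2) if and only if (C4) holds.

(iii) A family $(F_{1z})$ gives (P1) for all copulas satisfying (C2) and all second margins satisfying (Y2) if and only if $(F_{1z})$ satisfies (Y2).

These statements concern classes of models. A single model may have (P1) or (P2) without the conditions; an example is the independence copula with one margin free of $z$.

**Proof**

Sufficiency is contained in Theorem 3. For necessity, let $X$ be uniform on $J$, $h=n^{-1/5}$ and $m=n$. Then $\sqrt N=h^{-2}$. If the estimator is computed at $z$, then $Z=z+hT$, where $T$ has density $K$. Write $\bar C_z$ for the corresponding $\bar C$, and put

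$$\gamma_n(z,u)=h^{-2}\{\bar C_z(u)-C_z(u)\}.$$

The Lipschitz property gives $\|B_m\bar C-\bar C\|\le m^{-1/2}$, so $\|\beta_n-\gamma_n(x_n,\cdot)\|\to0$. By Theorem 1(i), property (P1) makes $\|\gamma_n(x_n,\cdot)\|$ bounded along every sequence $x_n$ converging in $J$. By compactness, (P1) therefore implies

$$\sup_{z\in J_0}\|\gamma_n(z,\cdot)\|=O(1)\quad\text{for every }J_0.\tag{9}$$

(i) Let $F$ be the distribution function equal to $\sin^2(y/2)$ on $[0,\pi]$. Its derivative $F'=s(F)$ is Lipschitz on $\mathbb R$. For real $\lambda_1,\lambda_2$, the margins $F_{jz}(y)=F(y+\lambda_jz)$ satisfy (Y1) and (Y2). Put $e=(1,\lambda_1,\lambda_2)^\top$ and $\Gamma(z,\theta_1,\theta_2)=C_z(F(\theta_1),F(\theta_2))$.

For $p=(z,\theta_1,\theta_2)\in J\times(0,\pi)^2$, let $u_j=F(\theta_j)$ and $v_j=\bar EF(\theta_j+hT\lambda_j)$. Evaluating $\bar H$ at $y_j=\theta_j-\lambda_jz$ gives $\bar E\Gamma(p+hTe)=\bar C_z(v)$. Hence

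$$h^{-2}\{\bar E\Gamma(p+hTe)-\Gamma(p)\}=\gamma_n(z,v)+h^{-2}\{C_z(v)-C_z(u)\}.\tag{10}$$

Since $\bar ET=0$, we have $v-u=O(h^2)$ uniformly. By (9), the right side of (10) is bounded, uniformly for $z\in J_0$.

Integrate the left side against a smooth function of compact support, and move the shift to that function. Taylor's formula then shows that the left side tends to $\frac12\mu_2\partial_e^2\Gamma$ in the sense of distributions, where $\partial_e$ is the derivative in the direction $e$. So $\partial_e^2\Gamma$ is essentially bounded on every $J_0\times(0,\pi)^2$.

Let $D=(D_{jk})$. Since $F'(\theta_j)=s_j$, the chain rule gives

$$\partial_e^2\Gamma=e^\top De+\sum_{j=1}^2\lambda_j^2F''(\theta_j)C^{(j)}.\tag{11}$$

As $0\le C^{(j)}\le1$, the form $e^\top De$ is essentially bounded too. Take for $(\lambda_1,\lambda_2)$ the six values $(0,0)$, $(\pm1,0)$, $(0,\pm1)$ and $(1,1)$. Every $D_{jk}$ is a linear combination of the six resulting forms, and (C2) follows.

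(ii) We use the same six pairs of margins. Since (P2) implies (P1), the proof of (i) gives (C2), and hence (C1). By Theorem 1(ii), $\mathbb G_n\Rightarrow\mathbb G$.

Both $\mathbb C_n$ and $\mathbb G_n$ are tight, so their nonrandom difference $\beta_n$ stays in a compact set. Each of its limit points equals the mean of the weak limit of $\mathbb C_n$. Thus $\gamma_n(x_n,\cdot)$ converges uniformly whenever $x_n\to x\in J$. Interlacing two such sequences shows that the limit $\gamma(x,\cdot)$ depends only on $x$. It follows that $\gamma$ is continuous on $V_0$ and that $\gamma_n\to\gamma$ uniformly on every $J_0\times[0,1]^2$. Like each $\gamma_n$, the function $\gamma$ vanishes outside $\Omega$.

In (10) we have $h^{-2}(v_j-u_j)\to\frac12\mu_2\lambda_j^2F''(\theta_j)$. So the right side converges, pointwise and boundedly, to

$$\gamma(z,u)+\tfrac12\mu_2\sum_{j=1}^2\lambda_j^2F''(\theta_j)C_z^{(j)}(u).$$

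Comparison with (11) gives $\frac12\mu_2\,e^\top De=\gamma$. By the six choices of $e$, every $D_{jk}$ extends continuously to $V_0$ with the value $0$ outside $\Omega$. A continuous function with continuous distributional second derivatives is twice continuously differentiable, so (C4) holds.

(iii) Let $F_{2z}$ be free of $z$. Take the Clayton copula $C(w,v)=wv/\{v+(1-v)w\}$, which satisfies (C2). For $0<t<1$, $0\le w\le1$ and $v=t/2$,

$$C(t,v)+C^{(1)}(t,v)(w-t)-C(w,v)=\frac{(1-v)v^2(w-t)^2}{\{v+(1-v)t\}^2\{v+(1-v)w\}}\ge\frac{(\sqrt w-\sqrt t)^2}{18}.$$

Fix $y$ and put $g(z)=\sqrt{F_{1z}(y)}$. Take $w=F_{1Z}(y)$ and $t=\bar Ew$, and apply $\bar E$. The left side becomes $-h^2\gamma_n(z,(t,t/2))$. By (9),

$$\operatorname{Var}g(z+hT)\le Ah^2\qquad(z\in J_0),$$

with $A$ free of $y$. This bound is trivial if $t\in\{0,1\}$.

By the Cauchy–Schwarz inequality, $h^{-1}\bar E\{Tg(z+hT)\}$ is bounded, uniformly in $z\in J_0$ and $y$. It tends to $\mu_2g'$ in the sense of distributions. Hence $g$ is Lipschitz on $J_0$, uniformly in $y$. The copula $v-C(1-w,v)$ also satisfies (C2), and gives the same conclusion for $\sqrt{1-F_{1z}(y)}$. ∎

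## 6 Proof of the lemma

The weighted Taylor bound below is a standard device for Bernstein operators (Ditzian and Totik (1987)). In the same way, the use of test functions in Section 5 follows saturation arguments in approximation theory (DeVore and Lorentz (1993)).

Since $\beta_n$ vanishes on the boundary, we only need to evaluate it at points $u_n\in(0,1)^2$. In (i) these points are arbitrary. Let $S$ have mean $u_n$, and put

$$W_j=\phi_j(Z,S_j),\qquad p=(x_n,u_n),\qquad\delta=(\delta_0,\delta_1,\delta_2)=(Z,W_1,W_2)-p.$$

By (4), $\bar E(W_j\mid S_j)=S_j$, so $\bar E\delta_1=\bar E\delta_2=0$. By the mean value theorem for $f_X$,

$$\bar E\delta_0=h^2\mu_2\frac{f_X'(x)}{f_X(x)}+o(h^2),\qquad\bar E\delta_0^2=h^2\mu_2+o(h^2).\tag{12}$$

With $r=C(p+\delta)-C(p)-\nabla C(p)^\top\delta$, formula (5) gives

$$B_m\bar C(u_n)-C_{x_n}(u_n)=\dot C_{x_n}(u_n)\,\bar E\delta_0+\bar Er.\tag{13}$$

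(i) Let $J_0$ contain $x$ in its interior, and let $M$ be the Lipschitz constant in (Y2). For $0<t<1$, put $R=\sqrt{\phi_j(Z,t)}$ and let $R'$ be an independent copy. Then $|R-R'|\le2MLh$ and $\bar ER^2=t$. Therefore

$$\operatorname{Var}\phi_j(Z,t)=\tfrac12\bar E\{(R-R')^2(R+R')^2\}\le8M^2L^2h^2t.$$

The same argument for $\sqrt{1-\phi_j}$ gives this bound with $1-t$ in place of $t$. Hence

$$\bar E\{(W_j-S_j)^2\mid S_j\}\le16M^2L^2h^2s^2(S_j).\tag{14}$$

Put $\zeta_0=\delta_0$ and $\zeta_j=\delta_j/s(u_{nj})$ for $j=1,2$. Since $\bar Es^2(S_j)\le s^2(u_{nj})$ and $\operatorname{Var}S_j=s^2(u_{nj})/m$,

$$\bar E\zeta_j^2\le A(h^2+m^{-1}),\qquad j=0,1,2.\tag{15}$$

By concavity of $s^2$, we have $s^2(u_{nj}+t\delta_j)\ge(1-t)s^2(u_{nj})$ for $0\le t\le1$. Suppose that $C$ is twice continuously differentiable on $\Omega$ and that $p+\delta\in\Omega$. Then

$$|r|=\Big|\int_0^1(1-t)\sum_{j,k=0}^2\partial_j\partial_kC(p+t\delta)\,\delta_j\delta_k\,dt\Big|\le\sum_{j,k=0}^2d_{jk}|\zeta_j\zeta_k|,\tag{16}$$

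where $d_{jk}=\sup_{0\le t<1}|D_{jk}(p+t\delta)|$. The bound on $|r|$ extends by continuity to $p+\delta\notin\Omega$. Under (C2) alone, mollifying $C$ near the segment gives the same bound with $d_{jk}$ replaced by the constant in (C2). So $\bar E|r|\le A(h^2+m^{-1})$.

Let $d(v)$ be the distance from $v$ to the boundary of the square. By the Fréchet–Hoeffding bounds, two copulas differ at $v$ by at most $d(v)$. Since $D_{00}$ is bounded, a difference quotient with a small step $\epsilon>0$ gives

$$|\dot C_{x_n}(v)|\le d(v)/\epsilon+A\epsilon.\tag{17}$$

In particular $\dot C_{x_n}$ is bounded. Part (i) now follows from (12) and (13).

For the other two parts, fix a small $\epsilon>0$ and let $\mathcal E=\{|S-u_n|\le\epsilon\}$. We write $\eta$ for quantities that depend only on $\epsilon$ and tend to $0$ with $\epsilon$, and we take $n$ large. The variable $r$ is bounded, so by (2) the complement of $\mathcal E$ contributes $o(m^{-1})$ to $\bar Er$. On $\mathcal E$, by (4), the segment from $p$ to $p+\delta$ lies within distance $2\epsilon$ of $(x,u)$.

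(ii) The function $\dot F_{jx}$ equals $a_j$ on the whole compact interval $\{y:F_{jx}(y)=u_j\}$. Indeed, for $y<y'$ in this interval, the nonnegative function $z\mapsto F_{jz}(y')-F_{jz}(y)$ vanishes at $x$, and so has derivative zero there.

By (Y1) it follows that $|\dot F_{jz}(y)-a_j|\le\eta$ whenever $|z-x_n|\le Lh$ and $|F_{jx}(y)-u_j|\le2\epsilon$. On $\mathcal E$ this applies to $y=\bar F_j^{-1}(S_j)$, and gives

$$|W_j-S_j-a_j(\delta_0-\bar E\delta_0)|\le2L\eta h.$$

Put $a=(1,a_1,a_2)^\top$ and $\delta^*=\delta_0a+(0,S_1-u_{n1},S_2-u_{n2})^\top$. As $\epsilon$ is arbitrary, $\bar E|\delta-\delta^*|^2=o(h^2+m^{-1})$. By (1), (12) and the independence of $Z,S_1,S_2$,

$$\sqrt N\,\bar E\,\delta\delta^\top\to\tilde c\,\mu_2\,aa^\top+c\,\operatorname{diag}(0,s^2(u_1),s^2(u_2)).\tag{18}$$

Let $\mathcal H$ be the Hessian of $C$ at $(x,u)$. Under either smoothness assumption, $|r-\frac12\delta^\top\mathcal H\delta|\le\eta|\delta|^2$ on $\mathcal E$. Hence

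$$\sqrt N\,\bar Er=\tfrac12\sqrt N\,\bar E\,\delta^\top\mathcal H\delta+o(1).$$

Inserting this, (12) and (18) in (13) gives the stated limit.

(iii) By (17), $\dot C_{x_n}(u_n)\to0$, so the first term in (13) is $o(h^2)$. By (16), it remains to show that, for all $j$ and $k$,

$$\limsup_{n\to\infty}\sqrt N\,\bar E\{d_{jk}|\zeta_j\zeta_k|I(\mathcal E)\}\le A\eta.\tag{19}$$

In case (a), condition (C4) gives $d_{jk}\le\eta$ on $\mathcal E$, and (19) follows from (1) and (15).

In case (b), suppose first that $(x,u)\in V_j\cap V_k$. Then $u$ lies on an edge $u_l\in\{0,1\}$ with $l\notin\{j,k\}$. As $u_l$ tends to that edge, $C$ tends uniformly to $0$ or to the other copula argument. So $\partial_j\partial_kC$ tends to zero as a distribution in the remaining variables, and its continuous extension vanishes on the edge. Again $d_{jk}\le\eta$ on $\mathcal E$, and (19) follows.

Otherwise one of the two indices, say $j\ge1$, has $u_j\in\{0,1\}$. On $\mathcal E$, the values $\phi_j(z,S_j)$ for $|z-x_n|\le Lh$ lie within $2\epsilon$ of $u_j$. By (Y3), the proof of (14) then works on $\mathcal E$ with $\eta$ in place of $M$. Thus

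$$\bar E\{\zeta_j^2I(\mathcal E)\}\le2m^{-1}+A\eta^2h^2.$$

Since $c=0$ and $d_{jk}\le A$, the Cauchy–Schwarz inequality and (15) give (19). Letting $\epsilon\to0$ completes the proof. ∎
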